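# Threshold and Convergence Time of Stochastic Diffusion Search with Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Diffusion Search (SDS) uses $M$ agents to find the best match to a pattern among $N$ positions. Nasuto and Bishop proved, for one type of disturbance, that the expected size of the largest cluster of agents has a limit. We determine the size, location and formation time of this cluster for arbitrary test probabilities $s_1>s_2\ge\dots\ge s_N$, under the following conditions. Put $\Delta=s_1-s_2$ and

$$A=s_1-\frac{(1-s_1)^2}{N}\sum_{i\ge2}\frac1{s_1-s_i}.$$

Suppose that $A$, $1-s_2$ and $N\Delta$ are bounded below by a positive constant and that $M\Delta\ge C\log N$. Then, from any start and with probability close to one, the largest cluster settles on the best position within $O(\Delta^{-1}(N/M+\log(2+N\Delta)))$ steps and stays there for $e^{cM\Delta}$ steps. If $1-s_2$ is bounded below, $N\Delta\to\infty$ and $M\Delta/\log N\to\infty$, the expected equilibrium share of the largest cluster is $\max(A,0)+o(1)$, so $A=0$ is a threshold. For $8/N\le\Delta\le1/8$ the time bound has the correct worst-case order, and no algorithm making $M$ tests per step can improve the order of its first term. If also $\Delta\ge N^{-1/3}$, the required population has the correct worst-case order.

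## 1. Introduction

When a pattern has to be located in a noisy image or text, checking one feature at one position is much cheaper than making a full comparison. Stochastic Diffusion Search, introduced by Bishop [1], uses only such partial checks. A population of agents performs them, and unsuccessful agents copy the positions of successful ones. Applications to feature location, robot localisation and text search are surveyed in [2].

The basic convergence theorem is due to Nasuto and Bishop [3], in a model where all disturbances are equally similar to the pattern. If there is a perfect match, all agents eventually reach it, at an unspecified geometric rate. Otherwise the size of the largest cluster leaves every non-trivial tolerance band, but its expectation converges. In this second case the theorem gives neither the limit, nor the location of the cluster, nor a time scale.

Later work addressed special cases. Nasuto, Bishop and Lauria [4] proved sublinear time complexity for certain parameter settings. The steady state without disturbances was analysed in [5] through an urn model. Myatt, Bishop and Nasuto [6] studied a deterministic mean-field recursion in which the target passes a test with probability $\alpha$ and every other position with probability $\beta$. They obtained the stability condition $\alpha>1/(2-\beta)$. We know of no earlier result giving the threshold or the convergence time for a finite population with heterogeneous noise.

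SDS is also related to models of social learning. Finite-population guarantees for other copying rules appear in [7, 8], for populations that grow at least linearly with the number of options. For SDS with a constant gap, a logarithmic population will suffice.

In this article we allow arbitrary test probabilities with a unique maximum. Under the conditions in the abstract, Proposition 1 bounds the time needed to locate the target and the time for which it is retained. Proposition 2 bounds the mixing time. Propositions 3 and 4 treat the other side of the threshold and identify the limit left open in [3], for large $N\Delta$ and $M\Delta/\log N$. Proposition 5 gives lower bounds on an explicit family of search spaces.

Several ideas come from elsewhere. The form of the threshold parallels Kingman's condensation criterion for selection and mutation [9]. Coupling with a maximal state is familiar from [10]. Comparing a population with its mean dynamics through derivatives of the flow follows [11, 12], and the changes of measure follow the bandit literature [13, 14]. The ingredients specific to this article are an order that SDS preserves, derivative bounds that do not grow with $N$, and a potential that follows the target cluster from its first agent.

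## 2. Stochastic Diffusion Search

The search space has $N\ge2$ positions. A test at position $i$ succeeds with probability $s_i\in[0,1]$, called its *score*. In text search, for instance, a test compares one random letter, and the score is the fraction of letters that agree. Position 1, the *target*, is the unique best position. We write

$$\alpha=s_1,\qquad \beta=\max_{i\ge2}s_i,\qquad \Delta=\alpha-\beta>0 .$$

Each of the $M$ agents is either *inactive* (state $0$) or *active* at a position $i$ (state $i$). In each step every agent receives three independent uniform random variables: an agent to poll, possibly itself; a fresh position; and a number $U\in[0,1]$. All agents then go through two phases simultaneously.

*Diffusion.* An active agent keeps its position as its hypothesis. An inactive agent copies the position of the polled agent if that agent is active. Otherwise it takes its fresh position.

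*Test.* An agent with hypothesis $i$ enters state $i$ if $U\le s_i$, and state $0$ otherwise.

The agents active at one position form a *cluster*, and $z_n$ is the size of the largest cluster after step $n$. The model of [3] with a single target is the case in which $\alpha=1-p^-$, a fraction $p_d$ of the positions have score $p^+$, and the rest have score zero.

## 3. Model

Let $x_i(n)$ be the fraction of agents in state $i$ after step $n$. The vector $x(n)=(x_0(n),\dots,x_N(n))$ lies in the probability simplex. We write $\mathbf e_i$ for the state with all agents active at $i$.

Given the present configuration, the agents' next states are independent. Their average has expectation $G(x)$, where

$$p_i(x)=(1+x_0)x_i+\frac{x_0^2}{N},\qquad G_i(x)=s_ip_i(x)\quad(i\ge1).\tag{1}$$

Since $\sum_ip_i=1$,

$$G_0(x)=1-\alpha+\sum_{i\ge2}(\alpha-s_i)p_i(x).\tag{2}$$

Thus, in the coordinates $(x_i)_{i\ne1}$, the map $G$ is a polynomial with non-negative coefficients. Its $k$th iterate is denoted by $G^k$.

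The strong halting criterion asks $z_n$ to remain in a band for ever, which is impossible when $\alpha<1$ [3]. We use a finite horizon and also require the answer to be correct.

**Definition 1.** The search is *$(a,b)$-stable* on a time interval if, throughout it, the target carries the unique largest cluster and $|z_n-a|\le b$.

The centre of the band will come from a fixed point of $G$. Put

$$Q=\frac1N\sum_{i\ge2}\frac1{\alpha-s_i},\qquad A=\alpha-(1-\alpha)^2Q,\qquad A_+=\max(A,0).$$

**Lemma 1.** *The map $G$ has a fixed point $u$ with $u_1>0$, $\alpha(1+u_0)\le1$ and*

$$A_+\le u_1\le A_++\sqrt{\frac3{N\Delta}},\qquad u_i\le\frac{u_1}{1+N\Delta u_1}\quad(i\ge2).$$

*Proof.* If $\alpha=1$, take $u=\mathbf e_1$. Otherwise let $r\in(0,(1-\alpha)/\alpha)$ solve

$$\sum_{i=1}^N\frac{r^2}{N(1-(1+r)s_i)}=1.$$

The left side increases from $0$ to $\infty$ on this interval, so there is exactly one root. Call the summands $p_i$, and set $u_0=r$ and $u_i=s_ip_i$. Then $p_i=(1+r)u_i+r^2/N$. Summing gives $\sum_{i\ge1}u_i=1-r$, so $u$ lies in the simplex and is fixed by $G$.

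Let $t=1-\alpha(1+r)$, so that $0<t<1-\alpha$. From $u_1=\alpha(1-\sum_{i\ge2}p_i)$ we obtain

$$\alpha-u_1=\frac{(1-\alpha-t)^2}{N}\sum_{i\ge2}\frac1{\alpha-s_i+ts_i}.\tag{3}$$

Hence $u_1\ge A_+$.

Next, $t=\alpha r^2/(Nu_1)\le(1-\alpha)/(Nu_1)$. With $w=1/(N\Delta u_1)$, this gives $t\le(1-\alpha)w$ and $t\le\Delta w$. If $w\le1/3$, then (3) is at least $(1-3w)(1-\alpha)^2Q$, and therefore $u_1\le A_++3w$. The last inequality is trivial if $w>1/3$. Consequently

$$(u_1-A_+)^2\le u_1(u_1-A_+)\le 3/(N\Delta).$$

Finally, $1-(1+r)s_i\ge t+\Delta$ for $i\ge2$. So $u_i\le u_1t/(t+\Delta)$, and $t\le1/(Nu_1)$ gives the last claim. ∎

From now on $u$ is this fixed point. Say that an *upper* configuration *dominates* a *lower* one if each agent either has the same state in both or has state 1 in the upper one. In particular $\mathbf e_1$ dominates every configuration.

**Lemma 2.** *If two searches use the same random variables, domination is preserved. This remains true if the score of position 1 is reduced in the lower search.*

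*Proof.* Suppose an agent's new hypothesis in the upper search is not 1. Then every state consulted in choosing it differs from 1, and so is the same in the lower search. The agent therefore has the same hypothesis and test result in both.

Suppose instead that its upper hypothesis is 1. If it passes, its upper state is 1. If it fails, then $U>\alpha$ and it fails in both searches. ∎

For vectors, write $x\preceq\tilde x$ if $x_i\ge\tilde x_i$ for all $i\ne1$. By (1) and (2), $G$ preserves this order. For such a pair let

$$g=\tilde x_1-x_1,\qquad d=x_0-\tilde x_0,$$

so that $0\le d\le g$. Let $g^+,d^+$ be the same quantities for $G(x),G(\tilde x)$. Subtracting in (1) and (2) gives

$$g^+\le\alpha\big[(1+\tilde x_0)g-x_1d\big]=\alpha\big[(1+x_0)g-\tilde x_1d\big],\qquad d^+\ge\frac{\Delta}{\alpha}\,g^+.\tag{4}$$

The last inequality holds because the differences $p_i(x)-p_i(\tilde x)$, $i\ge2$, are non-negative and sum to $g^+/\alpha$.

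## 4. Convergence of Stochastic Diffusion Search

We first study the iterates of $G$. We then show that the search follows them once the target cluster is large, and finally bound the time needed to create that cluster.

For a vector $v$ whose coordinates sum to zero, put $|v|=\sum_{i\ne1}|v_i|$. Note that $\|v\|_\infty\le|v|$.

**Lemma 3.** *(a) For $k\ge1$,*

$$0\le G^k_1(\mathbf e_1)-u_1\le\frac1{1+(k-1)\Delta}.$$

*(b) Let $x_1\ge\eta>0$ and $\gamma=\eta u_1\Delta/2$. For all $n\ge0$ we have $G^n_1(x)\ge\eta u_1$ and*

$$|DG^n(x)v|\le\frac2\eta e^{-\gamma n}|v|,\qquad |D^2G^n(x)(v,v)|\le\frac{32}{\eta^2}e^{-\gamma n}|v|^2 .$$

*Proof.* (a) Apply (4) to $u\preceq G^k(\mathbf e_1)$. For $k\ge1$,

$$g_{k+1}\le\alpha(1+u_0-d_k)g_k\le(1-\Delta g_k)g_k .$$

Thus $1/g_{k+1}\ge1/g_k+\Delta$ unless $g_{k+1}=0$. Since $g_1\le1$, the claim follows.

(b) If $x\preceq\tilde x$ and $x_1\ge\eta\tilde x_1$, then (1) gives $G_1(x)\ge\eta G_1(\tilde x)$. Starting with $\tilde x=\mathbf e_1$ and using (a), we see that $y(k)=G^k(x)$ satisfies $y_1(k)\ge\eta u_1$.

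All derivatives in the coordinates $i\neq1$ are non-negative. We may therefore assume $v_i\ge0$ for $i\ne1$, so that $|v|=-v_1$. Differentiating (1) and (2) gives, for $v^+=DG(y)v$,

$$|v^+|\le\alpha\big[(1+y_0)|v|-y_1v_0\big],\qquad v_0^+\ge\Delta|v^+|,\qquad |D^2G(v,v)|\le2\alpha v_0|v|.$$

Let $v(k)=DG^k(x)v$, and call $\rho_k=|v(k)|/y_1(k)$ its relative size. Since $y_1(k+1)\ge\alpha(1+y_0(k))y_1(k)$,

$$\rho_{k+1}\le\rho_k-v_0(k)/2 .$$

This has two consequences. First, $\sum_kv_0(k)\le2\rho_0$. Second, $v_0(k)\ge2\gamma\rho_k$ for $k\ge1$, and $\gamma\le1/2$, so $\rho_n\le2e^{-\gamma n}\rho_0$. As $\rho_0\le|v|/\eta$, the first derivative bound follows. The same decay of relative size holds for a non-negative perturbation introduced at any later point of the orbit.

By the chain rule,

$$D^2G^n(x)(v,v)=\sum_{k<n}DG^{n-k-1}(y(k+1))\,D^2G(v(k),v(k)).$$

The $k$th perturbation enters at time $k+1$ with relative size at most $2v_0(k)\rho_k$. The norm of the sum is therefore at most

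$$\sum_{k<n}2e^{-\gamma(n-k-1)}\cdot2v_0(k)\cdot2e^{-\gamma k}\rho_0\le32e^{-\gamma n}\rho_0^2 .\qquad∎$$

We shall use the Azuma–Hoeffding inequality [15]. If a martingale starts at zero and its increments are bounded in absolute value by $c_k$, then its absolute value ever reaches $t$ with probability at most $2\exp(-t^2/(2\sum c_k^2))$.

**Lemma 4.** *Fix an initial configuration and $n\ge1$. Let $0<\varepsilon\le\eta$, and suppose $G_1^k(x(0))\ge3\eta$ for $1\le k\le n$. With $S=\min\{n,4/(\eta u_1\Delta)\}$,*

$$P\Big\{\max_{k\le n}\|x(k)-G^k(x(0))\|_\infty>\varepsilon\Big\}\le2n(N+1)\exp\Big(-\frac{\varepsilon^2\eta^2M}{128S}\Big).$$

*Proof.* We may assume $M\ge128S/(\varepsilon\eta)^2$, since otherwise the bound exceeds 1.

Let $\xi_{k,j}$ be the state of agent $j$ after step $k$, written as a unit vector. Let $\mu_{k,j}$ be its conditional mean given the previous configuration. Define

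$$x(k,j)=\frac1M\Big(\sum_{l\le j}\xi_{k,l}+\sum_{l>j}\mu_{k,l}\Big),\qquad0\le j\le M .$$

Then $x(k,0)=G(x(k-1))$ and $x(k,M)=x(k)$. When the agents are revealed in lexicographic order of $(k,j)$, the increments $x(k,j)-x(k,j-1)$ are martingale differences of norm at most $2/M$.

Let $I_{k,j}$ indicate that all these points, up to and including $x(k,j-1)$, have target coordinate at least $2\eta$. For $1\le t\le n$ and $0\le i\le N$, consider

$$\sum_{k=1}^t\sum_{j=1}^MI_{k,j}\big[G_i^{t-k}(x(k,j))-G_i^{t-k}(x(k,j-1))\big].\tag{5}$$

If $I_{k,j}=1$, the target coordinate is at least $2\eta-1/M\ge\eta$ on the segment joining the two arguments. By Taylor's theorem and Lemma 3(b), each term is a martingale difference bounded by $4e^{-\gamma(t-k)}/(\eta M)$, plus a remainder bounded by $64e^{-\gamma(t-k)}/(\eta M)^2$.

We have $\sum_{k=1}^te^{-\gamma(t-k)}\le S$. So the remainders total at most $64S/(\eta^2M)\le\varepsilon/2$, and the squared increment bounds total at most $16S/(\eta^2M)$. By Azuma–Hoeffding and a union bound over $t$ and $i$, all partial sums of all the sums (5) have absolute value at most $\varepsilon$, except with the stated probability.

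Work on this event. As long as the indicators equal 1, the partial sum of (5) up to $(t,j)$ telescopes to $x_i(t,j)-G_i^t(x(0))$. This includes the case $j=0$. Taking $i=1$ gives $x_1(t,j)\ge3\eta-\varepsilon\ge2\eta$. By induction all indicators equal 1, and taking $j=M$ proves the lemma. ∎

We now fix $\delta\in(0,1]$ and assume

$$u_1\ge\delta,\qquad\beta\le1-\delta,\qquad N\Delta\ge\delta,\qquad M\Delta\ge C_0\log N.\tag{H}$$

By Lemma 1, the first condition holds whenever $A\ge\delta$. Under (H), the letters $c$ and $C$ denote positive constants depending only on $\delta$. The constant $C_0=C_0(\delta)$ is chosen last and is sufficiently large. Put

$$T=\frac1\Delta\Big(\frac NM+\log(2+N\Delta)\Big),\qquad\eta=\frac\delta4 .$$

Then $(\log2)/\Delta\le T\le CN$.

**Lemma 5.** *Assume (H), and let $\tau$ be the first time at which $x_1\ge\eta$. From every initial configuration, $P\{\tau>CkT\}\le2^{-k}$ for all integers $k\ge1$.*

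*Proof.* Couple the search with an upper search $\tilde x$ started from $\mathbf e_1$. Primes denote values after one step, and one-step expectations are conditional on the present pair of configurations.

*A weighted discrepancy.* Put $f=g-\eta d$. By (4), $Ef'=g^+-\eta d^+\le(1-\eta\Delta)g^+$. The two forms of the bound on $g^+$ give

$$Ef'\le(1-\eta\Delta)\,\alpha(1+x_0)f\quad\text{if }\tilde x_1\ge2\eta,\tag{6}$$

$$Ef'\le(1-\eta\Delta)\,\alpha(1+\tilde x_0)f\quad\text{if }x_1\ge2\eta.\tag{7}$$

Write $Mx_1'=\sum_jt_j$ and $Mf'=\sum_jw_j$. Here $t_j$ indicates that agent $j$ has lower state 1. The weight $w_j$ is $0$ if its two states agree, $1-\eta$ if they differ and the lower one is $0$, and $1$ otherwise. The pairs $(t_j,w_j)$ are independent, and $t_jw_j=0$.

For $\kappa>0$ put $\varphi_\kappa=x_1/(x_1+\kappa f)$, with $0/0=0$. Jensen's inequality gives

$$E\varphi_\kappa'=\sum_jP\{t_j=1\}\,E\frac1{1+\sum_{l\ne j}(t_l+\kappa w_l)}\ge\frac{G_1(x)}{G_1(x)+\kappa Ef'+1/M}.\tag{8}$$

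*Growth of a small cluster.* Consider the region

$$\mathcal R=\{x_1<\eta,\ \tilde x_1\ge2\eta,\ x_0\ge\eta\}.$$

In it $\eta/2\le f\le1$, and $y=x_1/f$ is at most 2. Also $\lambda=\alpha(1+x_0)\ge u_1\ge4\eta$. Set

$$\kappa_1=\frac1{\eta^3M\Delta}+\frac1{N\Delta}.$$

For $\kappa\ge\kappa_1$ we have $1/M\le\kappa\lambda f\eta\Delta/2$. So (6) gives $\kappa Ef'+1/M\le\kappa(1-\eta\Delta/2)\lambda f$. By (1),

$$\frac{G_1(x)}{(1-\eta\Delta/2)\lambda f}\ge y+h,\qquad\text{where }h=\frac{\eta^2}2\Big(\Delta y+\frac1N\Big)\le y+\kappa .$$

It follows from (8) that, in $\mathcal R$ and for $\kappa\ge\kappa_1$,

$$E\varphi_\kappa'-\varphi_\kappa\ge\frac{y+h}{y+h+\kappa}-\frac y{y+\kappa}\ge\frac{\kappa h}{2(y+\kappa)^2}.\tag{9}$$

*The potential.* Define

$$F=\frac1\Delta\int_{\kappa_1}^{2\kappa_1+2}\varphi_\kappa\frac{d\kappa}\kappa+N\kappa_1\varphi_{\kappa_1}.$$

In every state, $0\le F\le\Delta^{-1}\log(2+2N\Delta)+N\kappa_1\le CT$. In $\mathcal R$, write $\varphi=\varphi_{\kappa_1}=y/(y+\kappa_1)$. By (9) and $y\le2$, the expected increase of the integral term is at least

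$$\frac h{2\Delta}\cdot\frac{\kappa_1+2}{(y+\kappa_1)(y+2\kappa_1+2)}\ge\frac{\eta^2}8\varphi .$$

The expected increase of the other term is at least $\eta^2(1-\varphi)^2/4$. Since $\varphi+2(1-\varphi)^2\ge7/8$, we get $EF'\ge F+\eta^2/10$ in $\mathcal R$.

Let $\sigma$ be the first time $n\ge1$ at which the pair is outside $\mathcal R$. Optional stopping gives $E\sigma\le CT$. Hence $P\{\sigma>L\}\le1/4$ for an integer $L\le CT$ that does not depend on the start.

*The manner of exit.* At time $\sigma$, either $x_1\ge\eta$, or $\tilde x_1<2\eta$, or $x_0+x_1<2\eta$.

Since $G_1^k(\mathbf e_1)\ge4\eta$ for all $k$, Lemma 4 shows that the second event occurs by time $L$ with probability at most $2L(N+1)e^{-cM\Delta}$. Every agent with $U>\beta$ ends its step in state 0 or 1, and $1-\beta\ge4\eta$. So the third event occurs at one of the times $1,\dots,L$ with probability at most $2Le^{-cM}$. As $L\le CN$, these two probabilities total at most $1/4$ when $C_0$ is large.

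Thus $P\{\tau\le L\}\ge1/2$ from every configuration, and the Markov property completes the proof. ∎

We can now prove the main result.

**Proposition 1.** *Assume (H). Let $k,H\ge1$ be integers, and let $\varepsilon\in(0,1]$ satisfy $\varepsilon^2M\Delta\ge C\log N$. From every initial configuration, with probability at least $1-2^{-k}-He^{-c\varepsilon^2M\Delta}$,*

$$\|x(n)-u\|_\infty\le\varepsilon\qquad\text{whenever}\quad C\Big(kT+\frac1\Delta\log\frac1\varepsilon\Big)\le n\le H .$$

*If $\varepsilon<\delta^3/4$, then on this event the search is $(Mu_1,\varepsilon M)$-stable on the same interval.*

*Proof.* By Lemma 5, $\tau\le CkT$ except with probability $2^{-k}$. The target coordinate is at least $\eta$ on the segment from $x(\tau)$ to $u$. Lemma 3(b) therefore gives

$$|G^m(x(\tau))-u|\le\frac4\eta e^{-\delta^2\Delta m/8},\qquad G_1^m(x(\tau))\ge\frac{\delta^2}4 .$$

The first bound is at most $\varepsilon/2$ for $m\ge C\Delta^{-1}\log(2/\varepsilon)$.

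By the strong Markov property we may apply Lemma 4 from time $\tau$. We take horizon $H$, lower-bound parameter $\delta^2/12$ and tolerance $\varepsilon\delta^2/12\le\varepsilon/2$. The failure probability is at most $2H(N+1)e^{-c\varepsilon^2M\Delta}$. The assumption on $\varepsilon$ lets us absorb the factor $2(N+1)$ by halving $c$. This proves the first assertion.

By Lemma 1, $u_1-u_i\ge\delta\cdot\delta^2/(1+\delta^2)\ge\delta^3/2$ for $i\ge2$, which gives the second. ∎

The proposition supplies the halting parameters that [3] leaves to be estimated. The band is centred at $Mu_1$, and for fixed $\varepsilon$ the search stays in it for a time exponential in $M\Delta$. For a constant gap, $C\log N$ agents suffice and the convergence time is $O(N/M+\log N)$.

The whole distribution converges almost as quickly.

**Proposition 2.** *Assume (H). The search has a unique stationary distribution. From every initial configuration, the total variation distance from it is at most $2^{-k}$ after $Ck(T+\Delta^{-1}\log M)$ steps, for every integer $k\ge1$.*

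*Proof.* Keep the coupling and notation of Lemma 5, and put $V=f/\tilde x_1\in[0,1]$. If the two configurations differ, then $V\ge1/(2M)$.

Let $S_j$ count the agents other than $j$ whose next upper state is 1. It is a sum of independent indicators, so

$$E\frac1{1+S_j}=\int_0^1Et^{S_j}\,dt\le\int_0^1e^{-(1-t)ES_j}\,dt\le\frac1{ES_j}.$$

Suppose $x_1\ge2\eta$. Then $G_1(\tilde x)\ge\alpha(1+\tilde x_0)\tilde x_1\ge2\eta\delta$ and $ES_j\ge MG_1(\tilde x)-1$. By (7), for large $C_0$,

$$EV'=\sum_jEw_j\,E\frac1{1+S_j}\le\frac{Ef'}{G_1(\tilde x)-1/M}\le\frac{(1-\eta\Delta)V}{1-1/(2\eta\delta M)}\le\Big(1-\frac{\eta\Delta}2\Big)V .$$

Apply Proposition 1 with $k=4$ and $\varepsilon=\delta/2$. Let $n_1\le CT$ be the first integer time in its interval, and take as horizon

$$L=n_1+\lceil2(\eta\Delta)^{-1}\log(16M)\rceil .$$

Since $M\le NM\Delta/\delta$, we have $L\le CN(\log N+M\Delta)$. So, for large $C_0$, the inequality $x_1\ge2\eta$ holds throughout $[n_1,L]$ with probability at least $7/8$. By the contraction of $V$ and Markov's inequality, the probability that it holds throughout and the searches still differ at time $L$ is at most $2M(1-\eta\Delta/2)^{L-n_1}\le1/8$.

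Hence searches from any two initial configurations both equal the upper search at time $L$ with probability at least $1/2$. The $L$-step transition matrix therefore contracts total variation distance by a factor $1/2$, which proves both claims. ∎

For a perfect match, $\alpha=1$, the stationary distribution is concentrated at $\mathbf e_1$. If $\beta\le1-\delta$ and $M\ge C\log N$, all agents thus reach the target in expected time $O(N/M+\log M)$.

We turn to the other side of the threshold.

**Proposition 3.** *For each $\varepsilon\in(0,1/4)$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. If $A\le\varepsilon$, $N\Delta\ge C$ and $M\Delta\ge C\log N$, then from every initial configuration*

$$P\{z_n>4\varepsilon M\}\le e^{-cM\Delta}\qquad\text{for every }n\ge C/\Delta .$$

*Proof.* Only agents with $U\le\alpha$ become active, so Azuma–Hoeffding settles the case $\alpha\le2\varepsilon$. Let $\alpha>2\varepsilon$. Then $(1-\alpha)^2Q\ge\alpha-\varepsilon>\varepsilon$. As $Q\le1/\Delta$, this gives $1-\alpha\ge\varepsilon\Delta$.

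Fix any position $i$, put $\theta=\varepsilon^2/8$, and raise the score of $i$ to $\hat\alpha=\alpha+\theta\Delta$. In the new search space $i$ is the target. Marking its quantities by hats, we have

$$\hat\Delta\ge\theta\Delta,\qquad1-\hat\alpha\ge(1-\theta/\varepsilon)(1-\alpha),\qquad\hat Q\ge(1-\theta)Q-\frac1{N\Delta}.$$

The last inequality uses $\hat\alpha-s_j\le(1+\theta)(\alpha-s_j)$ for $j\ne1,i$. Consequently

$$\hat A\le\alpha+\theta-(1-\theta/\varepsilon)^2(1-\theta)(\alpha-\varepsilon)+\frac1{N\Delta}\le\frac{3\varepsilon}2+\frac1{N\Delta}.$$

By Lemma 1, $\hat u_i\le2\varepsilon$ when $N\Delta$ is large enough.

Let $m\ge1$ be the first time with $\hat G_i^m(\mathbf e_i)\le3\varepsilon$. Lemma 3(a) gives $m\le2+1/(\varepsilon\theta\Delta)$. By (1), this coordinate is at least $3\varepsilon\hat\alpha\ge6\varepsilon^2$ up to time $m$. Apply Lemma 4 with both parameters equal to $\varepsilon^2$. After $m$ steps from $\mathbf e_i$, the modified search has more than $4\varepsilon M$ agents at $i$ with probability at most

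$$2m(N+1)\exp\big(-\varepsilon^8M/(128m)\big).$$

Start the modified search at time $n-m$. By Lemma 2, with $i$ as target, it dominates the original search. The same bound therefore holds for $P\{x_i(n)>4\varepsilon\}$. Sum over $i$. Since $m\le C/\Delta$, the resulting prefactor is $O(N^3)$, and it is absorbed because $M\Delta\ge C\log N$. ∎

The two sides together identify the limit whose existence was proved in [3].

**Proposition 4.** *Consider a sequence of search spaces and populations with $1-\beta$ bounded below by a positive constant, $N\Delta\to\infty$ and $M\Delta/\log N\to\infty$. Then*

$$\lim_{n\to\infty}\frac{Ez_n}M=A_++o(1).$$

*Proof.* The chain converges to a unique stationary distribution. For $\alpha<1$ this holds because all agents can fail together from any configuration. For $\alpha=1$ it follows, far enough along the sequence, from Proposition 2. We may therefore start in the stationary distribution.

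Fix a small $\varepsilon>0$. If $A\le\varepsilon$, Proposition 3 gives $|Ez_n/M-A_+|\le4\varepsilon+o(1)$. If $A>\varepsilon$, then (H) eventually holds with $\delta=\varepsilon$. Apply Proposition 1 with tolerance $\varepsilon^3/5$, with $k=\lceil\log_2(1/\varepsilon)\rceil$, and with $n=H$ a large constant multiple of $N$. This gives $|Ez_n/M-u_1|\le2\varepsilon+o(1)$, and $u_1=A_++o(1)$ by Lemma 1. Now let $\varepsilon\to0$. ∎

## 5. Lower Bounds

The worst cases already occur in the model of [3]. Let $8/N\le\Delta\le1/8$. Give the target score $\alpha=3/4$, give $K=\lfloor N\Delta\rfloor$ other positions score $\beta=3/4-\Delta$, and give the rest score zero. Call the $K+1$ positions of positive score *candidates*. Here $Q\le7/3$, so $A\ge29/48>1/2$. The first three conditions of (H) hold with $\delta=1/4$.

**Proposition 5.** *The following hold in this search space for every $M\ge1$.*

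*(a) Suppose an adaptive algorithm makes at most $nM$ tests and names the target with probability at least $1/2$, wherever it is placed among the candidates. Then $n\ge3N/(128M\Delta)$.*

*(b) If SDS starts with all agents inactive, then $Ex_1(n)\le e^{2\Delta n}/(N\Delta)$.*

*(c) Let $m=1+\lceil32\Delta^{-1}\log(2M)\rceil$ and suppose $mM\le N/2$. From every configuration, $P\{x_1(m)=0\}\ge e^{-342M\Delta}/8$. In the stationary distribution,*

$$P\{x_1>0\}\le\frac{8mM}Ne^{342M\Delta}.$$

*Proof.* Let $P_0$ refer to the *neutral* space, in which the target's score is lowered to $\beta$. The relative entropy of a Bernoulli$(\beta)$ law with respect to a Bernoulli$(\alpha)$ law is at most $\Delta^2/(\alpha(1-\alpha))=16\Delta^2/3$. Let $P_i$ be the law of the hypotheses and test results when candidate $i$ is the target. The chain rule gives

$$\mathrm{KL}(P_0\|P_i)\le\tfrac{16}3\Delta^2\,E_0[\text{number of tests at }i].\tag{10}$$

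(a) By Pinsker's inequality,

$$P_i\{\text{output }i\}\le P_0\{\text{output }i\}+\sqrt{\mathrm{KL}(P_0\|P_i)/2}.$$

Average over the candidates, using (10), concavity and $K+1\ge N\Delta$. This gives $1/2\le1/4+\sqrt{8nM\Delta/(3N)}$, which is the claim.

(b) An agent active at position 1 at time $n$ has a unique line of descent. The line begins with a fresh draw of position 1 and continues by keeping or copying. It contains at most $n$ tests, all passed.

Fix a possible line $\ell$ with $|\ell|$ tests. When $\ell$ occurs, changing the variables $U$ on it within $[0,\alpha]$ changes nothing in the search. Hence

$$P\{\ell\text{ occurs}\}=(\alpha/\beta)^{|\ell|}P\{\ell\text{ occurs and }U\le\beta\text{ along }\ell\}.$$

On the last event, $\ell$ also occurs in the neutral search driven by the same variables. Indeed its tests are passed there, and by Lemma 2 every agent that $\ell$ requires to be inactive is inactive there too. Summing over lines and using symmetry,

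$$Ex_1(n)\le(\alpha/\beta)^nE_0x_1(n)\le\frac{(\alpha/\beta)^n}{K+1}\le\frac{e^{2\Delta n}}{N\Delta}.$$

(c) With probability at least $1-mM/N\ge1/2$, none of the fresh positions in steps $1,\dots,m$ equals 1. Condition both $P_0$ and the true law $P_1$ on this event. This only makes the fresh positions uniform on the other $N-1$ positions, so (10) still holds.

Under $P_0$, let $\rho_t$ be the share of position 1 among the agents whose hypothesis in step $t$ is a candidate, with $\rho_t=0$ if there are none. These agents are interchangeable. So the descendants of each have the same expected share among the candidate hypotheses of step $t+1$.

A given agent obtains a candidate by a fresh draw in step $t+1$ with conditional probability at least $(1-\beta)^2K/N\ge\Delta/32$. The share of such agents is at least their number divided by $M$. Therefore $E_0\rho_{t+1}\le(1-\Delta/32)E_0\rho_t$.

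The expected number of tests at position 1 in step $t$ is thus at most $M(1-\Delta/32)^{t-1}$. By (10), $\mathrm{KL}(P_0\|P_1)\le171M\Delta$. Moreover, the event $B$ that nobody tests position 1 in step $m$ has $P_0(B)\ge1/2$. The data-processing inequality gives

$$\mathrm{KL}(P_0\|P_1)\ge P_0(B)\log\frac1{P_1(B)}-\log2,$$

so $P_1(B)\ge e^{-342M\Delta}/4$. Removing the conditioning proves the first claim.

In the stationary distribution,

$$P\{x_1(0)>0,\ x_1(m)=0\}=P\{x_1(0)=0,\ x_1(m)>0\}\le mM/N,$$

and the second claim follows from the first. ∎

Start SDS with all agents inactive. By (a) and (b), it needs at least $cT$ steps before the target holds a majority with probability $1/2$. So the time in Proposition 1 has the correct worst-case order in $N$, $M$ and $\Delta$ simultaneously. If (H) holds and $N/M\ge\log(2+N\Delta)$, then on these spaces SDS is within a constant factor of every algorithm making $M$ tests per step, including centralised algorithms with unlimited memory.

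If $\Delta\ge N^{-1/3}$ and $M\Delta\le(\log N)/2000$, the stationary probability in (c) tends to zero as $N\to\infty$. In this range the population condition in (H) is therefore necessary up to its constant. Under (H), and when $mM\le N/2$, part (c) also shows that the target cluster disappears in expected time $e^{O(M\Delta)}$. So the exponent of the holding time has the correct order there.

## Numerical Examples

Suppose all positions other than the target have score $\beta$. As $N\to\infty$,

$$A\to\frac{\alpha(2-\beta)-1}{\alpha-\beta}.$$

This limit is positive exactly when $\alpha>1/(2-\beta)$. The mean-field condition of [6] is thus recovered as the threshold of the stochastic algorithm.

The experiments in [3] use $\alpha=0.7$. The table evaluates $A$ for their parameters, giving the remaining positions score zero and omitting a term of order $1/N$.

| | $p_d=0.3$ | $p_d=0.5$ | $p_d=0.8$ |
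|---|---|---|---|
| $p^+=0.5$ | 0.475 | 0.411 | 0.314 |
| $p^+=0.6$ | 0.340 | 0.186 | −0.046 |

The hardest of the six settings lies just below the threshold. Lemma 1 leaves room for a substantial cluster at the sizes $N\le300$ tested in [3]. By Proposition 4, however, the equilibrium share of the largest cluster in that setting tends to zero when $N\to\infty$ and $M/\log N\to\infty$.

## Conclusion

In the regime of Proposition 4, the background affects the equilibrium share of the largest cluster only through $Q$, the average reciprocal gap to the best score. Under (H), the search locates the target in $O(T)$ steps, mixes in $O(T+\Delta^{-1}\log M)$ steps, and retains the answer for $e^{cM\Delta}$ steps. The location time, population size and holding exponent have the correct worst-case orders in the ranges given in Section 5.

The constants have not been optimised. The convergence time when $u_1\to0$ or $\beta\to1$ remains to be determined.

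## References

[1] Bishop J M 1989 Stochastic searching networks *Proc. 1st IEE Conference on Artificial Neural Networks* pp 329–331

[2] al-Rifaie M M and Bishop J M 2013 Stochastic Diffusion Search review *Paladyn, Journal of Behavioral Robotics* **4**(3) pp 155–173

[3] Nasuto S J and Bishop J M 1999 Convergence analysis of Stochastic Diffusion Search *Parallel Algorithms and Applications* **14**(2) pp 89–107

[4] Nasuto S J, Bishop J M and Lauria S 1998 Time complexity analysis of the Stochastic Diffusion Search *Neural Computation '98* pp 260–266

[5] Nasuto S J and Bishop J M 2002 Steady state resource allocation analysis of the Stochastic Diffusion Search, arXiv:cs/0202007

[6] Myatt D R, Bishop J M and Nasuto S J 2004 Minimum stable convergence criteria for Stochastic Diffusion Search *Electronics Letters* **40**(2) pp 112–113

[7] Celis L E, Krafft P M and Vishnoi N K 2017 A distributed learning dynamics in social groups, arXiv:1705.03414

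[8] Su L, Zubeldia M and Lynch N 2018 Collaboratively learning the best option, using bounded memory, arXiv:1802.08159

[9] Kingman J F C 1978 A simple model for the balance between selection and mutation *Journal of Applied Probability* **15** pp 1–12

[10] Propp J G and Wilson D B 1996 Exact sampling with coupled Markov chains and applications to statistical mechanics *Random Structures and Algorithms* **9** pp 223–252

[11] Ying L 2015 On the rate of convergence of mean-field models: Stein's method meets the perturbation theory, arXiv:1510.00761

[12] Gast N, Latella D and Massink M 2018 A refined mean field approximation of synchronous discrete-time population models, arXiv:1807.08585

[13] Auer P, Cesa-Bianchi N, Freund Y and Schapire R E 2002 The nonstochastic multiarmed bandit problem *SIAM Journal on Computing* **32** pp 48–77

[14] Mannor S and Tsitsiklis J N 2004 The sample complexity of exploration in the multi-armed bandit problem *Journal of Machine Learning Research* **5** pp 623–648

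[15] Hoeffding W 1963 Probability inequalities for sums of bounded random variables *Journal of the American Statistical Association* **58** pp 13–30
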